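# A short proof of tightness for the marginal moment model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the expected optimal value of a zero-one optimization problem be, when only the range and the first few moments of each objective coefficient are known? Bertsimas, Natarajan and Teo answered this question with a convex program over closed moment cones. They argued its tightness by assembling an extremal distribution from an optimal solution. We replace that construction with a single chain of inequalities. The proof covers all Borel ranges and all attainable moments, including those on the boundary of the moment cone. It assumes that any variable which is constant on the feasible region has a coefficient with a bounded range or with at least two prescribed moments. Without this proviso the formula can fail, and we determine the error. For closed ranges, and after constant variables are deleted, we also show that an optimal solution of the program gives the persistencies under a limit of extremal distributions, with ties broken suitably.

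**Key words.** Persistence · Moment cones · Convex hulls

## 1. Introduction

Many discrete optimization models must be analyzed before their objective is known. Given a non-empty set $\mathcal X\subseteq\{0,1\}^n$ and a random vector $\tilde c$, we study

$$Z_{\max}(\tilde c)=\max\{\tilde c'x: x\in\mathcal X\}.\tag{1}$$

Each $\tilde c_i$ takes values in a Borel set $\Omega_i\subseteq\mathbb R$, called its range. Its moments $m_i=(1,m_{i1},\dots,m_{ij_i})$ are prescribed up to some order $j_i\ge1$. Let $\Theta$ be the set of joint distributions that meet these requirements exactly. We assume throughout that $\Theta\neq\emptyset$. The *marginal moment model* asks for

$$Z^*_{\max}=\sup_{\theta\in\Theta}E_\theta\big(Z_{\max}(\tilde c)\big).\tag{2}$$

**Definition 1** (following [2]). *When (1) almost surely has a unique optimal solution, the* **persistency** *of $x_i$ is the probability that this solution sets $x_i$ to one. A variable is* **fixed** *if it takes the same value at all points of $\mathcal X$.*

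Bounds of this type go back to Meilijson and Nadas [7], who prescribed complete marginal distributions. Bertsimas, Natarajan and Teo treated marginal moments through a dual formulation in [1]. In [2, Theorem 1] they gave the primal formulation that concerns us, whose variables also yield persistencies. Later developments include [8] and are surveyed in [5]. The dual route, also taken by Mak, Rong and Zhang [6], rests on strong duality for moment problems, which is usually secured by an interiority condition.

The primal formulation splits each $m_i$ into two blocks, one for $x_i=1$ and one for $x_i=0$. Each block lies in a closed moment cone. The tightness proof in [2] decomposes the vector of persistencies into vertices, normalizes the blocks, represents them by measures or limits of measures, and mixes these measures. It then verifies the moments and the objective value of the mixture.

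A small example shows that the closure makes this construction delicate. Take $\mathcal X=\{0,1\}$, range $[1,\infty)$ and moments $(1,2,5)$. One optimal split is

$$w(1)=(1,2,4),\qquad w(0)=(0,0,1).\tag{3}$$

The second block has mass zero, so the mixture never uses it. The result is the point mass at $2$, whose second moment is $4$ instead of $5$. Even when both masses are positive, approximating measures match the moments only in the limit, while (2) requires equality.

We use the closed cones only through the linear inequalities that they satisfy. Such inequalities pass to the closure at no cost, so the construction is not needed.

The tools have precedents. Our Lemma 1 is a support function argument of the kind that Wei, Gómez and Küçükyavuz [12, Theorem 3] used for separable functions with indicator variables. Shafiee and Kılınç-Karzan [11] give a constructive conic version of that result. A similar exchange of maxima appears in [6]. Our Proposition 1 is a step of facial reduction [3], and builds on the classical description of boundary moment vectors [4]. The contribution here is to combine these ideas into a short and complete proof of the theorem of [2].

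**Structure and contributions of the paper:**

1. In Sect. 2, we recall the standard facts that we use, and prove a univariate proposition about boundary moments.
2. In Sect. 3, we prove the theorem of [2], under a proviso on fixed variables without which it can fail. One chain of inequalities replaces the extremal construction, and settles compact ranges at once. The remaining step recovers exact moments for other ranges, a point that [2] does not address.
3. In Sect. 4, we derive the persistence interpretation [2, Lemma 1] for closed ranges, and make its asymptotic meaning precise.
4. In Sect. 5, we obtain the two-step formulation [2, Theorem 2] as a special case, under the same proviso.

## 2. Review: Moment Cones and Convex Sets

Fix $j\ge1$ and put $v(t)=(1,t,\dots,t^j)$. For $\Omega\subseteq\mathbb R$, let $\mathbb K(\Omega)$ be the convex hull of $\{v(t):t\in\Omega\}$. The *moment cone* $\mathbb M(\Omega)$ is the conic hull of the same set. We identify a polynomial $f$ of degree at most $j$ with its coefficient vector, so that $\langle f,v(t)\rangle=f(t)$. By linearity and continuity,

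$$f\ge0\text{ on }\Omega\quad\Longrightarrow\quad\langle f,y\rangle\ge0\ \text{ for all }y\in\overline{\mathbb M(\Omega)}.\tag{4}$$

Besides separation and the Farkas lemma, we use two textbook facts. Here ri denotes relative interior.

- **(F1)** If an integrable random vector takes values in a set, then its mean lies in the convex hull of that set [10, Theorem 1.24].
- **(F2)** Let $C$ be a convex set and $\pi$ a linear map, in finite dimension. Then $\pi(\operatorname{ri}C)=\operatorname{ri}\pi(C)$. If $w\in\overline C$, $w^0\in\operatorname{ri}C$ and $0<\epsilon\le1$, then $(1-\epsilon)w+\epsilon w^0\in C$ [9, Theorems 6.6 and 6.1].

The next proposition is needed only for ranges that are not compact.

**Proposition 1.** *Let $m\in\mathbb K(\Omega)\setminus\operatorname{ri}\mathbb K(\Omega)$, and let $m=u^0+u^1$ with $u^0,u^1\in\overline{\mathbb M(\Omega)}$. Then there is a finite set $S\subseteq\Omega$ with $m\in\operatorname{ri}\mathbb K(S)$, and a splitting $m=\hat u^0+\hat u^1$ in $\mathbb M(S)$, such that $\hat u^k$ and $u^k$ have the same entries of orders $0$ and $1$.*

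*Proof.* Write $m=\sum_{t\in S}\nu_tv(t)$ with $S\subseteq\Omega$ finite and all $\nu_t>0$. Then $m\in\operatorname{ri}\mathbb K(S)$. A hyperplane supporting $\mathbb K(\Omega)$ at $m$ gives a polynomial $q$ of degree $d$, $1\le d\le j$, with $q\ge0$ on $\Omega$ and $\langle q,m\rangle=0$. Hence $S$ lies in the set $T$ of real roots of $q$, and $\langle q,u^k\rangle=0$ by (4).

Let $f$ have degree at most $d$ and be non-negative on $T$, and let $\epsilon>0$. The ratio $(f+\epsilon)/|q|$ is bounded below off $T$, because it is positive near $T$ and bounded near infinity. So $f+\epsilon+\gamma q\ge0$ on $\Omega$ for large $\gamma$. Applying (4) and letting $\epsilon\downarrow0$ gives $\langle f,u^k\rangle\ge0$.

By the Farkas lemma, there are weights $\alpha^k_t\ge0$ with $u^k_r=\sum_{t\in T}\alpha^k_tt^r$ for $0\le r\le d$. The weights $\alpha^0+\alpha^1$ and $\nu$ on $T$ have the same moments up to order $d\ge|T|$, so they coincide (Vandermonde). Take $\hat u^k=\sum_{t\in S}\alpha^k_tv(t)$. □

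## 3. Marginal Moment Model: Formulation and Proof

Write $v_i$, $\mathbb K_i$ and $\mathbb M_i$ for the objects above with order $j_i$ and range $\Omega_i$, and put $\Omega=\prod_i\Omega_i$. By (F1), $m_i\in\mathbb K_i$.

We work with vectors $w$ made of blocks $w_i(k)=(w_{i0}(k),\dots,w_{ij_i}(k))$, for $i=1,\dots,n$ and $k=0,1$. For $c\in\Omega$ and $x\in\mathcal X$, let $\phi(c,x)$ be the vector with blocks $\mathbf 1\{x_i=k\}\,v_i(c_i)$. Define

$$C=\operatorname{conv}\{\phi(c,x):c\in\Omega,\ x\in\mathcal X\},\qquad \pi(w)=\big(w_i(1)+w_i(0)\big)_{i=1}^n,$$

$$L=\{w:\pi(w)=(m_1,\dots,m_n)\},\qquad \ell(w)=\sum_{i=1}^n w_{i1}(1).$$

Let $x(c)$ be the lexicographically first optimal solution of (1). For $\theta\in\Theta$, the vector $w=E_\theta\,\phi(\tilde c,x(\tilde c))$ lies in $C\cap L$ by (F1), and $\ell(w)=E_\theta Z_{\max}(\tilde c)$. Conversely, each $w\in C\cap L$ equals $E\phi(\tilde c,\tilde x)$ for a finitely supported random pair. The law of $\tilde c$ is then in $\Theta$, and $\ell(w)=E(\tilde c'\tilde x)\le EZ_{\max}(\tilde c)$. Therefore

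$$Z^*_{\max}=\sup\{\ell(w):w\in C\cap L\}.\tag{5}$$

The main result replaces $C$ by explicit constraints. In it, $CH(\mathcal X)$ denotes the convex hull of $\mathcal X$.

**Theorem 1** (Bertsimas, Natarajan and Teo [2]). *Suppose that $\Theta\ne\emptyset$, and that for every fixed variable $x_i$, either $j_i\ge2$ or $\Omega_i$ is bounded. Then*

$$\begin{aligned}
Z^*_{\max}=\sup\ &\sum_{i=1}^n w_{i1}(1)\\
\text{s.t. }\ &w_i(1)+w_i(0)=m_i,&&i=1,\dots,n,\\
&(w_{10}(1),\dots,w_{n0}(1))\in CH(\mathcal X),\\
&w_i(k)\in\overline{\mathbb M_i},&&i=1,\dots,n,\ k=0,1.
\end{aligned}\tag{6}$$

The proviso on fixed variables does not appear in [2]. Remark (a) below shows that the formula can fail without it, and covers every case that it excludes.

Let $W$ be the set of vectors $w$ that satisfy the last two constraints of (6) and have $w_{i0}(1)+w_{i0}(0)=1$ for all $i$. The feasible region of (6) is $W\cap L$.

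**Lemma 1.** *If no variable is fixed, then $W=\overline C$.*

*Proof.* The set $W$ is closed and convex and contains every $\phi(c,x)$. It remains to show that every linear inequality valid on $C$ is valid on $W$.

Let $f(w)=\sum_{i,k}\langle f_{ik},w_i(k)\rangle$ be bounded above on $C$, and put $h_{ik}=\sup_{t\in\Omega_i}f_{ik}(t)$. Since $f(\phi(c,x))=\sum_if_{i,x_i}(c_i)$, we have $\sup_Cf=\max_{x\in\mathcal X}\sum_ih_{i,x_i}$. No variable is fixed, so every $h_{ik}$ is finite. For $w\in W$ and $p_i=w_{i0}(1)$,

$$f(w)\ \le\ \sum_{i=1}^n\big(h_{i1}p_i+h_{i0}(1-p_i)\big)\ \le\ \max_{x\in\mathcal X}\sum_{i=1}^nh_{i,x_i}\ =\ \sup_Cf.\tag{7}$$

The first inequality is (4), applied to $h_{ik}-f_{ik}$. The second holds because an affine function of $p\in CH(\mathcal X)$ is maximized at a point of $\mathcal X$. □

*Proof of Theorem 1.* Suppose that $x_i$ is fixed at $k$. A feasible block $y=w_i(1-k)$ has $y_0=0$. It follows that $y_1=0$, because on $\overline{\mathbb M_i}$ we have $y_1^2\le y_0y_2$ if $j_i\ge2$, and $|y_1|\le y_0\sup_{t\in\Omega_i}|t|$ if $\Omega_i$ is bounded. So $x_i$ contributes $km_{i1}$ to both sides of (6), independently of the other variables, and may be deleted.

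By (5) and Lemma 1, it now suffices to show that $\ell$ has the same supremum on $C\cap L$ and on $\overline C\cap L$. If the ranges are compact, then $C$ is closed and we are done.

In general, take $w\in W\cap L$. For each $i$ with $m_i\notin\operatorname{ri}\mathbb K_i$, use Proposition 1 to replace $\Omega_i$ by a finite subset and $w_i(k)$ by $\hat u^k$. This preserves the feasibility of $w$ and the value $\ell(w)$, and can only shrink $C$. We may therefore assume that

$$(m_1,\dots,m_n)\in\prod_i\operatorname{ri}\mathbb K_i=\operatorname{ri}\pi(C).$$

By (F2), there is a point $w^0\in L\cap\operatorname{ri}C$. Since $w\in\overline C$ by Lemma 1, the points $(1-\epsilon)w+\epsilon w^0$ lie in $C\cap L$. Their objective values tend to $\ell(w)$ as $\epsilon\downarrow0$. □

*Remarks.*

**(a)** Take $\mathcal X=\{0\}$, range $[0,\infty)$ and moments $(1,1)$. Then $Z^*_{\max}=0$, but $w(1)=(0,1)$, $w(0)=(1,0)$ is feasible in (6) and has value $1$.

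In general, let $x_i$ be fixed with $j_i=1$, and put $a=\inf\Omega_i$ and $b=\sup\Omega_i$. Then $\overline{\mathbb M_i}=\{y:y_0\ge0,\ ay_0\le y_1\le by_0\}$, where an inequality with an infinite coefficient is omitted. The blocks of $x_i$ can be optimized separately from the rest. Their contribution to (6) exceeds their contribution to $Z^*_{\max}$ by

- $m_{i1}-a$, if $x_i\equiv0$ and $b=\infty$;
- $b-m_{i1}$, if $x_i\equiv1$ and $a=-\infty$;
- zero, otherwise.

Together with Theorem 1, this determines the value of (6) whenever $\Theta\neq\emptyset$.

**(b)** The construction in [2] aims to exhibit an optimal $w$ as a limit of moment vectors of random pairs $(\tilde c,\tilde x)$. In our notation, this says that $w\in\overline C$. The chain (7) proves it for every feasible $w$, with no vertex decomposition, normalization, representing measures or mixture. Blocks of mass zero, as in (3), need no separate treatment. Proposition 1 and (F2) serve only to pass from approximate moments to exact ones.

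## 4. Persistence under the Extremal Distribution

A fixed variable trivially has persistency $w_{i0}(1)\in\{0,1\}$, so we delete such variables as before. Put $d_i=j_i-1$ if $j_i$ is odd and $\Omega_i$ is unbounded in both directions. Put $d_i=j_i$ otherwise.

**Theorem 2.** *Suppose that $\Theta\neq\emptyset$, the ranges are closed, no variable is fixed, and $w^*$ is an optimal solution of (6). Then there are random pairs $(\tilde c^N,\tilde x^N)$ in $\Omega\times\mathcal X$, with the law of each $\tilde c^N$ in $\Theta$, that converge in distribution to a pair $(\tilde c^*,\tilde x^*)$ and satisfy the following.*

*(i) $EZ_{\max}(\tilde c^N)\to Z^*_{\max}$, and $E\big((\tilde c^N_i)^r\,\mathbf 1\{\tilde x^N_i=k\}\big)\to w^*_{ir}(k)$ for $0\le r\le d_i$.*

*(ii) Almost surely $\tilde x^*$ is optimal for $\tilde c^*$, and $E\big((\tilde c^*_i)^r\,\mathbf 1\{\tilde x^*_i=k\}\big)=w^*_{ir}(k)$ for $0\le r<d_i$. In particular, $P(\tilde x^*_i=1)=w^*_{i0}(1)$.*

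*(iii) If $w^*_i(k)\in\mathbb M_i$ for all $i$ and $k$, as is always the case for compact ranges, then the sequence can be taken constant. The law of $\tilde c^*$ then lies in $\Theta$ and attains $Z^*_{\max}$, and the identity in (ii) holds for all $r\le j_i$.*

*Proof.* We have $d_i\ge1$. Otherwise $(0,\pm1)\in\overline{\mathbb M_i}$, and (6) would be unbounded.

The proof of Proposition 1 preserves all entries of order at most $\deg q$, and we can arrange that $\deg q=d_i$. If $\Omega_i$ is bounded on one side, multiply $q$ by a power of a linear polynomial that is positive on $\Omega_i$. If not, then $\deg q$ is even, and we multiply by a power of $1+t^2$. In both cases the product is non-negative on $\Omega_i$ and vanishes on $S$, as required.

The proof of Theorem 1 thus gives points $w^N=E\phi(\tilde c^N,\tilde x^N)\in C\cap L$ whose entries of order $r\le d_i$ tend to those of $w^*$. Moreover,

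$$Z^*_{\max}\ge EZ_{\max}(\tilde c^N)\ge E\big((\tilde c^N)'\tilde x^N\big)=\ell(w^N)\to Z^*_{\max}.$$

This proves (i). It also shows that the non-negative continuous function $g(c,x)=Z_{\max}(c)-c'x$ satisfies $Eg(\tilde c^N,\tilde x^N)\to0$.

Either $d_i$ is even or $\Omega_i$ is bounded on one side, so the prescribed moments bound $E|\tilde c^N_i|^{d_i}$. Hence a subsequence of the pairs converges in distribution, and the moments of order $r<d_i$ converge by uniform integrability. Fatou's lemma gives $Eg(\tilde c^*,\tilde x^*)=0$, which proves (ii).

For (iii), replace each $\Omega_i$ by a finite subset whose moment cone contains $w^*_i(0)$ and $w^*_i(1)$. Then $C$ is a polytope, so Lemma 1 gives $w^*\in C$, and we take $w^N=w^*$. For a compact range, $\mathbb M_i$ is closed, since it is the cone over a compact convex set that avoids the origin. □

*Remarks.*

**(a)** Suppose, as in [2], that the optimal solution is almost surely unique under the law of $\tilde c^*$. Then $\tilde x^*=x(\tilde c^*)$, and $w^*_{i0}(1)$ is the persistency of $x_i$. Since $x(\cdot)$ is locally constant wherever the optimum is unique, we also have $P(x_i(\tilde c^N)=1)\to w^*_{i0}(1)$. If ties occur, then $\tilde x^*$ breaks them at random.

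**(b)** The restrictions on $r$ cannot be dropped. For (ii), no random pair has the blocks (3). For (i), take $\mathcal X=\{0,1\}$, range $\mathbb R$ and moments $(1,0,0,0)$. The only member of $\Theta$ is the point mass at $0$, yet $w(1)=(\tfrac12,0,0,1)$, $w(0)=(\tfrac12,0,0,-1)$ is optimal in (6).

## 5. Extensions

The two-step model of [2] has inner problems $Z_s(\tilde c^s)=\max\{(\tilde c^s)'x:x\in\mathcal X^s\}$ for $s=1,\dots,R$. Its outer problem is $\max\{\sum_sZ_s(\tilde c^s)y_s:y\in\mathcal Y\}$. All these feasible regions are non-empty zero-one sets, with $CH(\mathcal X^s)=\{x:A^sx\le b^s\}$ and $CH(\mathcal Y)=\{y:Gy\le g\}$. Let

$$\mathcal S=\{(y_1x^1,\dots,y_Rx^R,y):x^s\in\mathcal X^s,\ y\in\mathcal Y\}.$$

**Corollary 1.** *Suppose that the prescribed moments are attainable. Suppose also that whenever $y_sx^s_i$ is constant on $\mathcal S$, the coefficient $\tilde c^s_i$ has a bounded range or at least two prescribed moments. Then the supremum of the expected outer optimal value equals*

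$$\sup\Big\{\sum_{s,i}w^s_{i1}(1)\ :\ w^s_i(1)+w^s_i(0)=m^s_i,\ \ A^s\big(w^s_{i0}(1)\big)_i\le b^sy_s,\ \ Gy\le g,\ \ w^s_i(k)\in\overline{\mathbb M^s_i}\Big\}.$$

*Proof.* The two-step problem is (1) over $\mathcal S$, where the coefficients of $y$ have range $\{0\}$. By Theorem 1, it suffices to show that $CH(\mathcal S)$ equals

$$Q=\{(z,y):A^sz^s\le b^sy_s\text{ for all }s,\ Gy\le g\}.$$

Clearly $\mathcal S\subseteq Q$. On $Q$ we have $z^s\in y_sCH(\mathcal X^s)$, which holds also for $y_s=0$ because $CH(\mathcal X^s)$ is bounded. So any linear function satisfies

$$\sum_s\big(a_s'z^s+\beta_sy_s\big)\le\sum_s\Big(\max_{x\in\mathcal X^s}a_s'x+\beta_s\Big)y_s$$

on $Q$. The right side is maximized at a point of $\mathcal Y$, where it equals the value of the linear function at a point of $\mathcal S$. Hence $Q\subseteq CH(\mathcal S)$. □

For closed ranges, Theorem 2 applied to $\mathcal S$ interprets the optimal $w^s_{i0}(1)$ and $y_s$ as the persistencies of $y_sx^s_i$ and $y_s$.

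## 6. Conclusions

Once fixed variables are deleted, tightness of the marginal moment model comes down to two observations. A sum of functions of separate coefficients is maximized one coefficient at a time, and an affine function on $CH(\mathcal X)$ is maximized on $\mathcal X$. Together they identify the closed convex hull behind Formulation (6). A relative interior argument, with one univariate reduction at the boundary, then restores exact moments. The persistence interpretation for closed ranges and the two-step formulation follow without any further construction.
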